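# Reducing SO(2) Convolutions to Order One for Complete Equivariant GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of the eSCN family rotate their embeddings into the frame of an edge and, to save time, keep only the orders $|m|\le M$. The discarded orders can carry the relative orientation of two atomic environments. We ask how large $M$ must be for the network to tell structures apart. We prove that $M=1$ suffices whenever the edges that lie in triangles connect the structure. This covers every crystal, however symmetric, once the cutoff exceeds twice its covering radius. The degree $L$ need only reach the size of the largest coordination shell. Counterexamples show that the order, the degree and the cutoff cannot be lowered, and that without triangles no fixed order suffices.

## 1 Introduction

A model of atomic energies should be invariant to rigid motions, and it should also be *complete*: it should be able to assign different energies to different structures. If an architecture confuses two structures for every choice of weights, no amount of training will separate them.

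Passaro and Zitnick (2023) showed that an $SO(3)$ convolution splits into $SO(2)$ convolutions, one for each order $m$ about the edge. This step is exact. Their network, eSCN, then takes a second step that is not exact: it drops all orders above $M=2$. Later models such as EquiformerV2 (Liao et al., 2024) also truncate the order. The justification is empirical. At $L=6$, the force errors of eSCN for $M=0,\dots,4$ are $26.5$, $23.4$, $21.3$, $21.2$ and $21.2$ meV/Å.

In this paper, we determine what the truncation loses. An edge fails to transmit orientation when it is a local symmetry axis with more than $M$ rotations. The loss can be severe. On the nearest-neighbor graph, no network with $M=2$ distinguishes cubic from hexagonal diamond. One might therefore expect symmetric crystals to need high orders.

Our main observation is that triangles repair the loss. If order one misses a rotation about an edge, then every triangle on that edge must be right-angled. This condition is restrictive enough that the structure can still be recovered. As a result, eSCN with $M=1$ is complete and universal on a large class of molecules, slabs and crystals. Its convolution costs $O(L^2)$ per edge, compared with $O(L^3)$ for the untruncated one.

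## 2 Related work

A *structure* is a locally finite set $X\subset\mathbb R^3$ of atoms $s$ with species $z_s$. It is invariant under a lattice of translations, with finitely many orbits. The lattice has rank $0$ for a molecule, $2$ for a slab and $3$ for a crystal. Two structures are *congruent* if a rotation and a translation map one onto the other, preserving species.

Distinct atoms are *neighbors* if their distance is less than a cutoff $\rho$. We assume that every atom has a neighbor, and we write $e_{st}=(t-s)/|t-s|$. A *shell* of $s$ is the set of its neighbors of one species at one distance.

### 2.1 Completeness of geometric networks

Networks that use only distances are incomplete (Pozdnyakov and Ceriotti, 2022). For finite point clouds with all pairs connected, Dym and Maron (2021) proved universality using representations of unbounded degree, and Hordan et al. (2026) give degree bounds. Dym et al. (2026) show that scalar and vector channels suffice on the complete graph.

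On sparse connected graphs, Sverdlov and Dym (2025) prove that vector channels separate *generic* configurations. Their result for non-generic configurations assumes injective aggregation of entire neighbor embeddings, as does the geometric Weisfeiler–Leman test of Joshi et al. (2023). Order truncation violates this assumption. The completeness theorem for DPA4 (Li et al., 2026) concerns maps between feature spaces and uses the full range of frame indices. We know of no earlier completeness theorem for order-truncated messages at a finite cutoff that covers symmetric structures.

We borrow three ideas. Joshi et al. (2023) and Cen et al. (2024) observed that symmetry forces low-frequency features to vanish. The extension of a congruence from cluster to cluster comes from the local theory of crystals (Delone et al., 1976). The centroid serves as a reference point in Delle Rose et al. (2023).

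### 2.2 eSCN networks

Each channel of an embedding $x_s$ is a polynomial of degree at most $L$ on $S^2$. Let $\Pi_L$ be the projection onto these functions, and let $(g\cdot f)(u)=f(g^{-1}u)$.

For a unit vector $e$, choose a right-handed orthonormal frame $(a,b,e)$ and put $w_e(u)=u\cdot a+i\,u\cdot b$. The functions of *order* $m$ about $e$ are $\operatorname{Re}[q(u\cdot e)w_e(u)^m]$, where $q$ is a complex polynomial of degree at most $L-m$. Functions of order $0$ are called *zonal*. Let $Q_e$ be the projection onto orders $0,\dots,M$.

On an edge with direction $e=e_{st}$, a truncated $SO(2)$ convolution is a sum of maps

$$f\mapsto h(|t-s|,z_s,z_t)\operatorname{Re}\Big[q(u\cdot e)\,w_e(u)^m\int f(v)\,p(v\cdot e)\,\overline{w_e(v)}^{\,m}dv\Big],\tag{1}$$

with $0\le m\le M$ and $\deg p,\deg q\le L-m$. These maps do not depend on the frame. They are the convolutions of Passaro and Zitnick written in a polynomial basis.

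The message $a_{st}$ into $s$ is obtained by convolving $x_s$ and $x_t$, adding the results, applying SiLU point-wise and projecting back. Our results hold whether this projection keeps all orders or only those up to $M$. Embeddings start as constants depending on the species, and are updated by

$$x_s\leftarrow x_s+\Pi_L\,P\Big(\sum_t a_{st}(u),\,x_s(u)\Big).$$

The *energy per atom* is the average over atoms of $\int P_E(x_s(u))\,du$. A network *distinguishes* two structures if their energies per atom differ.

We take integrals exactly, do not cap the number of neighbors, and allow any depth and width. The functions $h$, $P$ and $P_E$ are continuous, with $h=0$ at the cutoff. The output depends continuously on them, so they may be replaced by sufficiently wide perceptrons in all our results.

## 3 Complete convolutions of order one

A *triangle* consists of three non-collinear atoms that are pairwise neighbors.

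**Definition 3.1.** An edge is *braced* if it lies in a triangle. In a molecule, an edge is also braced if its line misses the centroid. A structure is *braced* if its braced edges connect all its atoms.

For example, suppose that bonds shorter than $\rho/2$ connect the structure, and that each bond is adjacent to a bond not parallel to it. Then the structure is braced.

**Theorem 3.2.** *Let $X$ be braced, with shells of size at most $\kappa$, where $\kappa\ge2$. Let $L\ge\kappa$. Then every connected structure not congruent to $X$ is distinguished from $X$ by an eSCN network of degree $L$ and order $M=1$.*

The *covering radius* of a crystal is the radius of the largest open ball that contains no atom.

**Corollary 3.3.** *Any two non-congruent crystals with covering radii less than $\rho/2$ are distinguished by a network of order one.*

Completeness also gives universal approximation. We parametrize structures by their lattice vectors and the positions of $n$ atoms of fixed species.

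**Corollary 3.4.** *Let $K$ be a compact set of braced structures with shells of size at most $\kappa$, where $\kappa\ge2$. Let $E$ be a continuous function on $K$ that takes equal values on congruent structures. Then $E$ is a uniform limit of energies per atom of networks with $L=\kappa$ and $M=1$.*

The proofs are in Appendix A.3. They rest on a description of the network that involves no weights.

## 4 Matching formulation

Let $Y$ be the disjoint union of two structures $X$ and $X'$. We record the rotations under which one atom of $Y$ looks like another.

**Definition 4.1.** A *matching of order $M$* is a family of possibly empty sets $G(s,s')\subset SO(3)$, for $s,s'\in Y$, with

$$I\in G(s,s),\qquad G(s',s)=G(s,s')^{-1},\qquad G(s',s'')\,G(s,s')\subset G(s,s'').$$

Write $\Gamma_t=G(t,t)$, and let $n(t,s)\le\infty$ be the number of elements of $\Gamma_t$ that fix $e_{ts}$. Every $g\in G(s,s')$ must satisfy two conditions.

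- **(M1)** We have $z_s=z_{s'}$, and $t\mapsto t'=s'+g(t-s)$ is a species-preserving bijection from the neighbors of $s$ to those of $s'$.
- **(M2)** For each neighbor $t$, there is a rotation $\tau$ about $e_{st}$ with $g\tau\in G(t,t')$. If $n(t,s)\le M$, then $g\in G(t,t')$.

We call $s$ and $s'$ *matched* if $G(s,s')\neq\emptyset$. The *twist* $\tau$ is the information that the edge may fail to carry. The next theorem, proved in Appendix A.1, says that the network loses exactly this much.

**Theorem 4.2.**

1. *If $G$ is a matching of order $M$ and $g\in G(s,s')$, then $x_{s'}=g\cdot x_s$ in every network of order $M$.*
2. *Let $M\ge1$, let all shells in $Y$ have size at most $\kappa$ with $\kappa\ge2$, and let $L\ge\kappa+M-1$. The rotations $g$ such that $x_{s'}=g\cdot x_s$ in every network of degree $L$ and order $M$ form a matching of order $M$. If no such network distinguishes $X$ from $X'$, then every atom of $X$ is matched to an atom of $X'$.*

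Now fix a matching of order one, and place $X$ and $X'$ in the same space. Call $s\in X$ *aligned* if $X'$ has an atom $s'$ at the same position and $I\in G(s,s')$. Otherwise call it *twisted*. We refer to this as the *status* of $s$.

An edge or triangle is *mixed* if it has atoms of both statuses. The *apex* of a mixed triangle is the atom whose status differs from the other two.

**Proposition 4.3.** *Every mixed triangle has a right angle at its apex.*

Intuitively, both ends of an edge see their common neighbors, so a twist must permute those neighbors. At the same time, every mixed edge must be an axis of the local symmetry groups. The finite rotation groups leave room for both requirements only at right angles. From this we obtain the following.

**Theorem 4.4.** *Let $X$ be braced and $X'$ connected. If a matching of order one matches an atom of $X$ to an atom of $X'$, then $X$ and $X'$ are congruent.*

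Both statements are proved in Appendix A.2.

## 5 Ablations

We now weaken each hypothesis in turn. The constructions are in Appendix A.4.

**Proposition 5.1 (order).** *There are two crystals with covering radii less than $\rho/2$ that no network of order $0$ distinguishes, although they are not congruent even when reflections are allowed.*

**Proposition 5.2 (degree).** *For every $\kappa\ge2$, there are two non-congruent braced molecules with shells of size at most $\kappa$ that no network with $L<\kappa$ distinguishes, even with $M=L$.*

**Proposition 5.3 (cutoff).** *For every $\varepsilon>0$, there are two non-congruent crystals with covering radii less than $\rho/2+\varepsilon$ that no network distinguishes.*

**Proposition 5.4 (bracing).** *For every $M\ge1$, there are two connected molecules that are distinguished at order $M+1$ but not at order $M$. With a nearest-neighbor cutoff, ideal cubic and hexagonal diamond are distinguished at $(L,M)=(6,3)$, but by no network with $M\le2$.*

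## 6 Discussion

On the structures covered by Theorem 3.2, orders above one add no power to distinguish structures or to approximate energies. They may still help a network of limited size, and the reported gain from $M=1$ to $M=2$ suggests that they do. Our results do not address accuracy at a fixed depth and width, conditioning near symmetric structures, or errors from numerical integration.

The results also show that the cutoff and the order should be chosen together. Removing triangles to make the graph cheaper can make high orders necessary. When the triangles are kept and the degree is large enough, scalars and two-dimensional vectors on the edges suffice.

## Appendix: Table of contents

- A. Proofs
- B. Poles of the finite rotation groups

## A Proofs

### A.1 Proof of Theorem 4.2

For part 1, we use induction on the layers. Let $g\in G(s,s')$, let $t$ be a neighbor of $s$, and put $e=e_{st}$. By (M2), $x_{t'}=g\tau\cdot x_t$, and we may take $\tau=I$ if $n(t,s)\le M$. Otherwise $x_t$ is invariant under a group of more than $M$ rotations about $e$. It then has no part of order $1,\dots,M$, so $\tau$ fixes $Q_ex_t$. In both cases $Q_{ge}x_{t'}=g\cdot Q_ex_t$. Hence $a_{s't'}=g\cdot a_{st}$, and the update preserves the claim.

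For part 2, a *channel* is a periodic family $f=(f_s)_{s\in Y}$ of spherical polynomials of degree at most $L$. Let $\mathcal F$ be the smallest linear space of channels that contains the functions of the species and is closed under two operations:

- summing a map (1) over the neighbors $t$ of $s$, with input $f_s$ or $f_t$;
- forming $\Pi_LP(f^1,\dots,f^r)$ for a continuous $P$.

Networks can compute every element of $\mathcal F$. Indeed, the identity $\mathrm{SiLU}(y)-\mathrm{SiLU}(-y)=y$ lets the update recover linear messages, and the residual connection stores results in spare channels.

The space $\mathcal F$ is finite-dimensional. Collect a basis into vector-valued functions $\Phi_s$, and put

$$\hat G(s,s')=\{g\in O(3):\Phi_{s'}=g\cdot\Phi_s\},\qquad G(s,s')=\hat G(s,s')\cap SO(3).$$

We will show that $G$ is a matching. By part 1, it is then the family in the statement.

The *label* of an edge is $\ell_{st}=(Q_e\Phi_s,Q_e\Phi_t)$, where $e=e_{st}$. We say that $g\in O(3)$ *carries labels* from $s$ to $s'$ if it satisfies (M1) and $\ell_{s't'}=g\cdot\ell_{st}$ for all neighbors $t$.

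Call $u\in S^2$ *regular* at $s$ if it is parallel to no edge at $s$ and has different inner products with different edge directions. For such $u$ and a neighbor $t$, let $q_t$ be the Lagrange polynomial that equals $1$ at $u\cdot e_{st}$ and $0$ at the corresponding values for the rest of the shell of $t$. Its degree is at most $\kappa-1\le L-M$. Finally, let $\pi_s$ be the orthogonal projection onto the span of the edges at $s$.

**Lemma A.1.** *Let $u$ be regular at $s$, and suppose $\Phi_s(u)=\Phi_{s'}(u')$.*

*(a) We have $z_s=z_{s'}$. There is a unique bijection $t\mapsto t'$ of neighbors that preserves species and distances and satisfies $u\cdot e_{st}=u'\cdot e_{s't'}$.*

*(b) The rotation $g_t$ taking $(e_{st},u)$ to $(e_{s't'},u')$ takes $\ell_{st}$ to $\ell_{s't'}$.*

*(c) We have $|\pi_su|=|\pi_{s'}u'|$.*

*Proof.* (a) The species can be read from $\Phi$. Only finitely many edge lengths occur, so $h$ can select one shell. Convolving the constant channel gives the power sums $\sum_t(u\cdot e_{st})^j$ over that shell, for $0\le j\le\kappa$. Newton's identities give the bijection, and regularity makes it unique.

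(b) Write $e=e_{st}$ and $e'=e_{s't'}$. Select the shell of $t$, and take $q=q_t$ and $q=iq_t$ in (1). For all $f\in\mathcal F$, $m\le M$ and admissible $p$, this gives

$$w_e(u)^m\int f_t\,p(v\cdot e)\,\overline{w_e}^{\,m}dv=w_{e'}(u')^m\int f_{t'}\,p(v\cdot e')\,\overline{w_{e'}}^{\,m}dv.$$

The same holds for $f_s$ and $f_{s'}$. Choose the frames so that $w_e(u)=w_{e'}(u')>0$. Then $g_t$ maps one frame to the other, and the two labels have equal coefficients.

(c) Suppose $f_s(u)=u^\top S_su$ is a channel in $\mathcal F$, with each $S_s$ symmetric. The component of $S_se$ along $e$ is the order-zero coefficient $f_s(e)$. Its perpendicular component is, up to a constant, the order-one coefficient with $p(x)=x$. So $f_s\mapsto(u\cdot e)(u\cdot S_se)$ is a sum of two maps (1).

Summing over neighbors gives $u^\top T_sS_su$, where $T_s=\sum_te_{st}e_{st}^\top$. Starting from $S_s=I$, we find $u^\top T_s^ju\in\mathcal F$ for all $j$. There are finitely many matrices $T_s$, so a single polynomial maps each $T_s$ to $\pi_s$. Hence $|\pi_su|^2\in\mathcal F$. ∎

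**Lemma A.2.** *A rotation that carries labels from $s$ to $s'$ lies in $G(s,s')$. Conversely, every $g\in\hat G(s,s')$ carries labels. If $\det g=-1$, then all labels at $s$ are zonal.*

*Proof.* Suppose a rotation $g$ carries labels. The channels in $\mathcal F$ with $f_{s'}=g\cdot f_s$ include the functions of the species and all convolutions of elements of $\mathcal F$. They are also closed under point-wise operations. So they make up all of $\mathcal F$.

Conversely, let $g\in\hat G(s,s')$ and apply Lemma A.1 with $u'=gu$. One of the finitely many bijections occurs for a set of $u$ spanning $\mathbb R^3$. For it, $e_{s't'}=ge_{st}$, and by uniqueness it is the bijection for every regular $u$.

If $\det g=1$, then $g_t=g$ and we are done. Otherwise $g_t=g\sigma_u$, where $\sigma_u$ is the reflection in the plane of $e_{st}$ and $u$. Thus $\sigma_u\cdot\ell_{st}$ does not depend on $u$. So $\ell_{st}$ is invariant under a dense set of rotations about the edge, and is zonal. It follows that $g\cdot\ell_{st}=g_t\cdot\ell_{st}=\ell_{s't'}$. ∎

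In particular, $G$ satisfies (M1).

**Lemma A.3.** *There is a dense open set $U_s$ of regular directions with the following property. If $u\in U_s$ and $\Phi_s(u)=\Phi_{s'}(u')$, then $u'=gu$ for some $g\in\hat G(s,s')$.*

*Proof.* Up to translation, there are finitely many atoms $s'$ and bijections $t\mapsto t'$. Fix one choice. Let $A$ and $A'$ be the matrices with rows $e_{st}$ and $e_{s't'}$, and put $B=(A')^+A$, where $+$ denotes the pseudoinverse. If this choice arises in Lemma A.1, then $Bu=\pi_{s'}u'$, so

$$A'Bu=Au,\qquad |Bu|^2=|\pi_su|^2.$$

If these homogeneous equations do not hold identically, exclude their solutions from $U_s$. If they do, then $B$ is an isometry on the span of the edges, and $e_{s't'}\cdot Be_{st}=1$. Hence $Be_{st}=e_{s't'}$. The families $(u,(e_{st})_t)$ and $(u',(e_{s't'})_t)$ therefore have the same Gram matrix, and some $g\in O(3)$ maps one to the other.

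If $g$ is a rotation, it equals every $g_t$, so it lies in $G(s,s')$ by Lemma A.2. When the edges are collinear, we can always choose $g$ to be a rotation. When they are not, the bijection leaves at most two candidates for $g$. For each candidate outside $\hat G(s,s')$, exclude the solutions of $\Phi_{s'}(gu)=\Phi_s(u)$. In total we have excluded finitely many proper algebraic subsets of the sphere. ∎

We use Lemma A.3 as follows. Fix $u\in U_s$. Choose continuous functions $P_j\ge0$, supported in balls shrinking to $\Phi_s(u)$, such that

$$\mu_j=P_j(\Phi_s(v))\,dv\tag{2}$$

is a probability measure. These measures are invariant under the compact group $\hat\Gamma_s=\hat G(s,s)$, and they concentrate on the orbit $\hat\Gamma_su$. So they converge to the invariant probability measure on that orbit. The integral of a polynomial of degree at most $L$ against $\mu_j$ is a coefficient of the channel $\Pi_LP_j(\Phi)\in\mathcal F$.

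Moreover, let $t'$ lie in the shell of $s'$ with the same species and distance as $t$. For $\gamma\in\hat G(s,s')$, condition (M1) gives

$$q_t(\gamma u\cdot e_{s't'})=\begin{cases}1&\text{if }\gamma e_{st}=e_{s't'},\\0&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma A.4.** *If $n=n(s,t)\le M$, then $\Phi_s$ has a nonzero part of order $n$ about $e=e_{st}$.*

*Proof.* The stabilizer $H$ of $e$ in $\hat\Gamma_s$ is cyclic of size $n$ or dihedral of size $2n$. It has finite index, because $\hat\Gamma_s$ permutes the edges.

Suppose the part of order $n$ vanishes. Then $q_t(v\cdot e)w_e(v)^n$ integrates to zero against every $\mu_j$. Passing to the limit and using (3), we get $\sum_{\gamma\in H}w_e(\gamma u)^n=0$ for all $u\in U_s$. This sum equals $nw_e^n$ or $n(w_e^n+\zeta\,\overline{w_e}^{\,n})$ with $|\zeta|=1$. Neither vanishes on an open set. ∎

**Lemma A.5.** *If $\gamma\in\hat G(s,s')$ and $e$ is an edge direction at $s$, then some $g\in G(s,s')$ satisfies $ge=\gamma e$.*

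*Proof.* Suppose $\det\gamma=-1$. The labels at $s$ are zonal by Lemma A.2. It suffices to find a reflection $\sigma$ that fixes $e$ and carries labels from $s$ to itself, since then $g=\gamma\sigma$ works. If the edges are collinear, take any mirror containing them.

Otherwise $\Gamma_s$ is finite. By Lemma A.4, each edge at $s$ is fixed by a nontrivial element of $\Gamma_s$. Every finite subgroup of $SO(3)$ is the rotation subgroup of a reflection group $W$, namely $C_{kv}$, $D_{kh}$, $T_d$, $O_h$ or $I_h$. Point stabilizers in $W$ are generated by reflections (Humphreys, 1990, §1.12), so every edge lies on a mirror.

Consequently, each element of $W$ moves any given edge as some element of $\Gamma_s$ does. Since the labels are zonal, $W$ carries labels. Take for $\sigma$ a reflection in $W$ that fixes $e$. ∎

We can now verify (M2). Let $g\in G(s,s')$, let $t$ be a neighbor of $s$, and put $e=e_{ts}$ and $e'=ge$. Lemma A.2 gives

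$$Q_{e'}\Phi_{t'}=g\cdot Q_e\Phi_t.\tag{4}$$

Form the measures (2) at the atom $t$, for some $u\in U_t$, and put $\mu_j'=P_j(\Phi_{t'})\,dv$. The zonal part of (4) says that

$$\int q(v\cdot e)\,d\mu_j=\int q(v\cdot e')\,d\mu_j'\qquad(\deg q\le L).$$

Taking $q=1$ shows that each $\mu'_j$ is a probability measure. By Lemma A.3, any subsequential limit is supported on $\hat G(t,t')u$.

Now take for $q$ the Lagrange polynomial that selects $s$ in its shell at $t$. By (3), the left side has a positive limit. So, by (3) again, some element of $\hat G(t,t')$ maps $e$ to $e'$. By Lemma A.5, some element of $G(t,t')$ does too. It has the form $g\tau$, with $\tau$ a rotation about $e$.

Comparison with (4) shows that $\tau$ fixes $Q_e\Phi_t$. If $n=n(t,s)\le M$, Lemma A.4 forces $\tau^n=I$. Then $\tau\in\Gamma_t$, and so $g\in G(t,t')$. This proves (M2).

Finally, suppose that no network distinguishes $X$ from $X'$. For $s\in X$ and $u\in U_s$, use the energy heads $P_j(\Phi)$. Their energies are positive on $X$, and hence on $X'$. By compactness, $\Phi_{s'}(u')=\Phi_s(u)$ for some $s'\in X'$ and $u'\in S^2$. Lemmas A.3 and A.5 then match $s$ to $s'$. ∎

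### A.2 Proofs of Proposition 4.3 and Theorem 4.4

A *pole* of a rotation group is a unit vector fixed by a nontrivial element. We first record two facts about a mixed edge $st$, with $s$ aligned. By (M1), $X$ and $X'$ coincide in the open ball of radius $\rho$ about $s$. Let $t'$ be the atom of $X'$ at the position of $t$.

**Mixed edges are poles.** By (M2), there is a twist $\tau\in G(t,t')$ about the edge. Since $t$ is twisted, $\tau\notin\Gamma_t$ and $n(t,s)\ge2$. We also have $n(s,t)\ge2$. Otherwise (M2), applied to a nontrivial element of $\Gamma_t$ fixing the edge, would put that element in $\Gamma_s$. Thus the edge direction is a pole of $\Gamma_s$, of $\Gamma_t$, and of $\Gamma_{t'}=\tau\Gamma_t\tau^{-1}$.

**Common neighbors form rings.** Suppose $st$ lies in a triangle. Then $\Gamma_s$ and $\Gamma_t$ are finite, because they permute non-collinear finite sets of edges. The rotations about the line $st$ that preserve the set of common neighbors of $s$ and $t$ form a finite cyclic group, of size $N$ say.

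This group contains the $n(t,s)$ axial rotations in $\Gamma_t$. It also contains $\tau$, since the common neighbors are the same in $X$ and $X'$. So $N$ is a proper multiple of $n(t,s)\ge2$, and is composite. Each common neighbor off the line therefore belongs to a regular $N$-gon of common neighbors, which we call its *ring*.

*Proof of Proposition 4.3.* We use Lemma B.1 from Appendix B.

**Step 1: a twisted apex has a right angle.** Let $stw$ be a triangle with $t$ twisted and $s,w$ aligned, and suppose the angle at $t$ is not right. Let $\tau$ be the twist about $st$. The direction $e_{tw}$ is a pole of both $\Gamma_t$ and $\Gamma_{t'}=\tau\Gamma_t\tau^{-1}$. So $e_{tw}$ and $\tau^{-1}e_{tw}$ are poles of $\Gamma_t$ on the same latitude about $e_{ts}$.

The rotation $\tau$ has finite order and is not in $\Gamma_t$. By Lemma B.1(a), $e_{ts}$ is 2-fold and $e_{tw}$ is 3-fold. Exchanging $s$ and $w$ gives the opposite conclusion, a contradiction.

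**Step 2: a triangle on a mixed edge has a right angle at an end of that edge.** Let $st$ be mixed, with $s$ aligned. Suppose the triangle $stw$ has no right angle at $s$ or $t$. By Step 1, every atom in the ring of $w$ is twisted. The directions from $s$ to this ring are therefore poles of $\Gamma_s$. By Lemma B.1(b), they form a square with center $e_{st}$.

The direction $e_{sw}$ is a vertex of this square, so by the same lemma it is not the center of another. The edge $sw$ is mixed, so the preceding paragraph shows that every triangle on $sw$ has a right angle at $s$ or $w$.

In particular, $stw$ is right-angled at $w$, and the ring has radius at most $|t-s|/2$. An adjacent ring atom $w_1$ then satisfies $|w-w_1|\le|t-s|/\sqrt2<\rho$. So $sww_1$ is a triangle. It is isosceles with base $ww_1$, so its angle at $w$ is acute. Its angle at $s$ has cosine $(e_{sw}\cdot e_{st})^2>0$. This is a triangle on $sw$ with no right angle, a contradiction.

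**Step 3.** A mixed triangle has two mixed edges, which share only the apex. By Step 2, its unique right angle lies on both. ∎

*Proof of Theorem 4.4.* By (M2) and connectedness, every atom of $X$ is matched to an atom of $X'$. If $X$ has a triangle, let $s_0$ be a vertex at which that triangle is acute. Otherwise let $s_0$ be any atom. Move $X'$ so that $s_0$ is aligned. We show that $X=X'$.

**Step 1: in a molecule, the line of a mixed edge contains the centroid $o$.** Start from $v_s=0$ and iterate

$$v_s\leftarrow v_s+\varepsilon\sum_t(v_t-v_s+t-s),$$

where the sum is over neighbors and $\varepsilon>0$ is small. The points $s+v_s$ follow the discrete heat equation on a connected graph, so $v_s\to o-s$.

A network of order one computes the channel $u\cdot v_s$. By Theorem 4.2(1), $\Gamma_s$ fixes $o-s$. A mixed edge at $s$ is a pole of $\Gamma_s$, so its line contains $o$.

**Step 2: an apex is the center of an octahedron.** Call the apex of a mixed triangle a *hub*. Let $cab$ be a mixed triangle with apex $c$. Each atom in the ring of $b$ about $ca$ forms with $c$ and $a$ a mixed triangle that is right-angled at $c$. By Proposition 4.3 its apex is $c$, so the whole ring has the status opposite to $c$.

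If $N\ge6$, two adjacent ring atoms are neighbors. They form a mixed triangle with an acute angle at its apex $c$, which is impossible. Hence $N=4$.

We may therefore turn either leg of the triangle by $90^\circ$ about the other and obtain another mixed triangle with apex $c$. These moves reach every ordered pair of perpendicular directions along three perpendicular axes. So, for each leg length, the six points at that distance from $c$ on these axes are atoms of the status opposite to $c$.

For each hub, fix one such triangle. Call the six atoms given by its shorter leg the *cage* of the hub. The radius $\alpha$ of the cage satisfies $\sqrt2\,\alpha<\rho$.

**Step 3: the case where some hub has a neighbor off its axes.** Put this hub $c$ at the origin, with its cage on the coordinate axes. Let $y$ be the neighbor.

Suppose a cage atom $a$ makes an angle of at most $60^\circ$ with $y$. Then $|y-a|\le\max(|y|,\alpha)<\rho$. The triangle $cay$ is mixed and acute at $c$, so its apex is $a$. Hence

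$$y\text{ has the status of }c,\qquad y\cdot a=\alpha^2.\tag{5}$$

The cage atom closest in angle to $y$ qualifies; say it is $a=(0,0,\alpha)$. Then $y=(y_1,y_2,\alpha)$ with $|y_1|,|y_2|\le\alpha$. Put $\beta=(y_1^2+y_2^2)^{1/2}\in(0,\sqrt2\,\alpha]$.

Apply Step 2 to the triangle $cay$. It shows that $(0,0,\alpha-\beta)$ is an atom with the status of $c$. If $\beta\ne\alpha$, this atom forms a mixed triangle with $c$ and $(\alpha,0,0)$, with an acute angle at its apex $(\alpha,0,0)$. So $\beta=\alpha$.

We may assume $y_1\ge|y_2|$. Then $y$ is within $60^\circ$ of $(\alpha,0,0)$, and (5) gives $y=(\alpha,0,\alpha)$. We have found a unit square of the lattice $\alpha\mathbb Z^3$ whose vertices are atoms of alternating status.

Each vertex of such a square is the apex of a mixed triangle. By Step 2, its six lattice neighbors are atoms of the opposite status. So every unit square sharing an edge with an alternating square also alternates. It follows that all of $\alpha\mathbb Z^3$ consists of atoms of alternating status.

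Every point of space is then within $\sqrt{3/2}\,\alpha<\rho$ of an aligned atom. Hence $X=X'$.

**Step 4: the case where all neighbors of every hub lie on its axes.** Let $cyy'$ be a triangle at a hub $c$, with $|y-c|\le|y'-c|$. It is right-angled at $c$, so $|y-c|^2<\rho^2/2$. Thus $y$ is a neighbor of a cage atom $a$ on a perpendicular axis. The triangle $cya$ is mixed and right-angled at $c$, so $y$ has the status opposite to $c$. The triangle $cyy'$ is then mixed, and the same follows for $y'$. Neither $y$ nor $y'$ is a hub, since all triangles at a hub are right-angled there.

In a molecule, Step 1 places every hub at the centroid. So, in every structure, a braced edge at a hub lies in a triangle. It therefore joins the hub to a non-hub of the opposite status.

A braced edge between two non-hubs is not mixed. If it were, Step 1 and Definition 3.1 would put it in a triangle, and one of its ends would be the apex.

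The braced edges connect $X$, and $s_0$ is an aligned non-hub. So all non-hubs are aligned, and every hub has an aligned neighbor. This gives $X\subset X'$, with the same species. By (M2) and (M1), each atom of $X$ has equally many neighbors in $X$ and in $X'$. Thus $X$ is closed under taking neighbors in $X'$. Since $X'$ is connected, $X=X'$. ∎

### A.3 Proofs of Theorem 3.2 and its corollaries

*Theorem 3.2.* Let $X'$ be connected. If it has a shell of size greater than $\kappa$, a network that counts that shell distinguishes it from $X$. Otherwise, suppose no network distinguishes the two. Theorem 4.2(2) with $M=1$ matches an atom of $X$ to an atom of $X'$, and Theorem 4.4 makes the structures congruent. ∎

*Corollary 3.3.* Each Delaunay cell of a crystal is a three-dimensional polytope inscribed in a sphere whose radius is at most the covering radius. Its vertices are therefore pairwise neighbors, and each of its edges lies in a triangle. The Delaunay edges connect all atoms. So both crystals are braced, and Theorem 3.2 applies. ∎

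*Corollary 3.4.* Consider the network channels that are constant on the sphere. They form a unital algebra $\mathcal A$ of continuous functions on $K\times\{1,\dots,n\}$.

This algebra contains $\int P(x_s(u))\,du$ for every network and every continuous $P$. Indeed, (1) with $m=0$ computes both $D_s=\sum_t(\rho-|t-s|)$ and $D_s\int P(x_s)$. By compactness, $D_s$ is bounded away from zero, so a point-wise operation can divide by it.

Suppose $\mathcal A$ does not separate $(X,s)$ from $(X',s')$. The argument at the end of Appendix A.1 then matches $s$ to $s'$. Theorem 4.4 gives $E(X)=E(X')$. By the Stone–Weierstrass theorem, the function $(X,s)\mapsto E(X)$ is a uniform limit of elements of $\mathcal A$. The energy head can output any such element. ∎

### A.4 Proofs of the ablations

*Proposition 5.1.* Take $\rho=1.8$, and put atoms of one species on $\mathbb Z^3$. The covering radius is at most $\sqrt3/2<\rho/2$.

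Choose signs $\epsilon_k=\pm1$. Around each point $(i,j,3k)$, add four atoms of a second species, at the offset $(0.2,\,0.1\epsilon_k,\,0)$ and its quarter turns about the vertical. Let $X$ have all signs positive, and let $X'$ have alternating signs.

An isometry between them would preserve $\mathbb Z^3$ and the vertical axis direction up to sign. It would act on all decorated planes by the same planar map, and so preserve all signs or reverse all signs. Hence there is no such isometry.

Let *block* $k$ consist of the layers $3k-1$, $3k$ and $3k+1$. The reflection $\sigma:(x,y,z)\mapsto(x,-y,z)$ reverses the sign of a block. We claim that, at order $0$, the embeddings on each block of $X'$ are those of $X$, reflected when $\epsilon_k=-1$. All operations of order $0$ commute with reflections, so in the induction we need only check the messages between blocks.

These messages travel between lattice atoms, along offsets $(i,j,\pm1)$ with $|i|,|j|\le1$. In $X$, the embedding of a lattice atom depends only on its layer and is invariant under quarter turns. The reflection $\sigma$ maps each of these offsets into its own orbit under quarter turns. So reflecting an embedding does not change its zonal part about any of these edges.

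The messages between blocks are therefore the same in $X$ and $X'$. For the same reason, their sum at each atom is invariant under $\sigma$. This proves the claim, and the energies per atom agree. ∎

*Proposition 5.2.* Take $\rho=1$. Place one atom at the origin, and two horizontal regular $\kappa$-gons of radius $0.1$ centered at $(0,0,0.6)$ and $(0,0,-0.7)$. For $\kappa=2$, each polygon is a pair of opposite points. The molecule is braced, its shells have size at most $\kappa$, and no edge joins the two polygons.

Let $L<\kappa$. The total message from either polygon to the center has $\kappa$-fold symmetry, so it is zonal. The embedding of the center is zonal too. By induction, turning one polygon about the axis rotates its embeddings and changes no others. So the eclipsed and staggered molecules have the same energy. They are not congruent, since the least distance between the polygons differs. ∎

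*Proposition 5.3.* Stack square grids of small spacing $\delta$ in planes a distance $\rho$ apart. The covering radius is at most $(\rho^2/4+\delta^2/2)^{1/2}$, and no edge joins two planes. Sliding every second plane by $\delta/2$ along a grid direction changes the crystal but changes no embedding. ∎

*Proposition 5.4.* Take $\rho=1$ and $k=M+1$. Place atoms at $(0,0,\pm0.45)$, and horizontal regular $k$-gons of radius $0.1$ centered at $(0,0,\pm0.95)$. Only the central edge joins the two halves.

The embeddings at its ends have $k$-fold symmetry, so their parts of order at most $M$ are zonal. By induction, turning one half rotates its embeddings and changes no others. So order $M$ does not distinguish the eclipsed molecule from the staggered one.

On the other hand, every atom has at most $k+1$ edges, not all collinear. The rotations about an edge act freely on the edges off its line, so $n(t,s)\le k$ in every matching. At order $k$, (M2) then extends any match between the molecules to a congruence. By Theorem 4.2(2), they are distinguished at order $k$ when $L$ is large enough.

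In both forms of diamond, the neighbors of each atom form a regular tetrahedron of the same size. Let $G(s,s')$ consist of all rotations taking one tetrahedron to the other. Then $n(t,s)=3$ on every edge, so $G$ is a matching of every order $M\le2$. By Theorem 4.2(1), all atoms in both crystals have the same energy. The preceding paragraph, with $k=3$ and $\kappa=4$, distinguishes the crystals at $(L,M)=(6,3)$. ∎

## B Poles of the finite rotation groups

A finite subgroup of $SO(3)$ is cyclic, dihedral, tetrahedral ($\mathsf T$), octahedral ($\mathsf O$) or icosahedral ($\mathsf I$). A pole is *$n$-fold* if its stabilizer has $n$ elements. A *latitude* about $e$ is a circle $\{v\in S^2:v\cdot e=\eta\}$ with $0<|\eta|<1$. The equator is excluded.

**Lemma B.1.** *Let $e$ be a pole of a finite group $\Gamma\subset SO(3)$.*

*(a) Suppose two poles on a latitude about $e$ differ by a rotation about $e$ that has finite order and is not in $\Gamma$. Then $e$ is 2-fold and those poles are 3-fold.*

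*(b) Suppose the poles on a latitude about $e$ include a regular $N$-gon, with $N$ composite. Then $N=4$. The center $e$ is a 4-fold pole of $\mathsf O$ or a 2-fold pole of $\mathsf T$ or $\mathsf I$. The vertices are 3-fold poles, or 2-fold poles of $\mathsf O$. In particular, no vertex of such a polygon is the center of another.*

*Proof.* A cyclic group has no poles on any latitude. The same holds for a dihedral group about its principal axis. About any other axis of a dihedral group, a latitude contains either no poles or two, exchanged by the half turn. So neither hypothesis can hold for these groups.

For the other groups, let $\varphi=(1+\sqrt5)/2$. Up to scaling, sign changes and cyclic permutations, the poles are as follows.

- $\mathsf T$: 2-fold $(1,0,0)$; 3-fold $(1,1,1)$.
- $\mathsf O$: 2-fold $(1,1,0)$; 3-fold $(1,1,1)$; 4-fold $(1,0,0)$.
- $\mathsf I$: 2-fold $(1,0,0)$ and $(\varphi,1,\varphi^{-1})$; 3-fold $(1,1,1)$ and $(0,\varphi,\varphi^{-1})$; 5-fold $(0,1,\varphi)$.

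Taking inner products gives the table below. Each entry is a height $\eta>0$, rounded, followed by the number of poles at that height. Negative heights are symmetric.

| Group, fold of $e$ | 2-fold poles | 3-fold poles | 4- or 5-fold poles |
|---|---|---|---|
| $\mathsf T$, 2 | | .577 (4)□ | |
| $\mathsf T$, 3 | .577 (3) | .333 (3) | |
| $\mathsf O$, 2 | .500 (4)† | .816 (2) | .707 (2) |
| $\mathsf O$, 3 | .816 (3) | .333 (3) | .577 (3) |
| $\mathsf O$, 4 | .707 (4) | .577 (4) | |
| $\mathsf I$, 2 | .809 (4)†, .500 (4)†, .309 (4)† | .934 (2), .577 (4)□, .357 (2) | .851 (2), .526 (2) |
| $\mathsf I$, 3 | .934 (3), .577 (6)†, .357 (3) | .745 (3), .333 (6)† | .795 (3), .188 (3) |
| $\mathsf I$, 5 | .851 (5), .526 (5) | .795 (5), .188 (5) | .447 (5) |

Within each row, the heights are distinct. An unmarked entry is a single orbit of the stabilizer of $e$. An entry marked □ consists of two orbits that together form a square.

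An entry marked † also consists of two orbits. Suitable representatives differ in longitude by an angle $\Delta$ with the following cosines, in reading order:

$$\frac13,\qquad\frac1{\sqrt5},\qquad\frac{\sqrt5}3,\qquad\frac1{\sqrt5},\qquad\frac14,\qquad\frac14.$$

These values follow from $\cos\Delta=(v\cdot v'-\eta^2)/(1-\eta^2)$. In each case, $4\cos^2\Delta$ is rational but not an integer. If $\Delta$ were a rational multiple of $\pi$, this number would be an algebraic integer. So no rotation of finite order about $e$ takes a pole of one orbit to a pole of the other.

In (a), the two poles lie in different orbits, so their entry is marked □. This gives the claim.

In (b), either the polygon is a square marked □, or it lies in a single orbit. In the second case, $N$ divides the fold of $e$, which is at most $5$. So $N=4$ and we are in the row $(\mathsf O,4)$. The remaining claims can be read from these entries. ∎
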